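\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Duality for unions of rectangles]{A sharp size criterion for Monge-Kantorovich duality on unions of rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha(H)$ and $\beta(H)$ be the primal and dual values of the transport problem with cost $1_H$, where $H=\cup_n(A_n\times B_n)$ and the marginals $\mu$, $\nu$ are arbitrary probability measures. By a result of Rigo, $\alpha(H)=\beta(H)$ if $\sum_n\mu(A_n)<\infty$. We determine how far this restriction on the size of the rectangles can be relaxed. For $a_n,b_n\in(0,1]$, define
$$\Phi=\liminf_{s\rightarrow\infty}\,\sum_n\min\bigl\{a_n,\,b_n,\,h(a_n,b_n)/s,\,e^sa_nb_n\bigr\},$$
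where $h(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. Then $\alpha(H)=\beta(H)$ for all marginals and all $H$ with $\mu(A_n)\le a_n$ and $\nu(B_n)\le b_n$ if and only if $\Phi=0$. If finitely many unrestricted rectangles may be added to $H$, the supremum of $\alpha(H)-\beta(H)$ lies between $1\wedge(\Phi/2000)$ and $1\wedge\Phi$, and it equals $1\wedge\Phi$ when $a_n/b_n$ is bounded away from $0$ and $\infty$. In particular,
$$\alpha(H)-\beta(H)\le(\log4)\,\limsup_n\,n\sqrt{\mu(A_n)\nu(B_n)}$$
and the constant $\log4$ is optimal. The lower bounds are obtained, in ZFC, from open sets in products of separable metric spaces.
\end{abstract}

\maketitle

\section{Introduction}

In what follows, $(\mathcal{X},\mathcal{F},\mu)$ and $(\mathcal{Y},\mathcal{G},\nu)$ denote arbitrary probability spaces, $\mathcal{H}=\mathcal{F}\otimes\mathcal{G}$, and $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$ defined on $\mathcal{H}$. A {\em rectangle} is a set $A\times B$ with $A\in\mathcal{F}$ and $B\in\mathcal{G}$. Integrals are written as $P(c)=\int c\,dP$ and logarithms are natural. The primal and dual values of a bounded $\mathcal{H}$-measurable cost $c$ are
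\begin{gather*}
\alpha(c)=\inf_{P\in\Gamma(\mu,\nu)}P(c)\quad\text{and}\quad\beta(c)=\sup_{f,g}\,\bigl\{\mu(f)+\nu(g)\bigr\},
\end{gather*}
where $f$ and $g$ range over the real integrable functions such that $f(x)+g(y)\le c(x,y)$ for all $(x,y)$. When $c=1_H$, we write $\alpha(H)$ and $\beta(H)$. The difference $\alpha(c)-\beta(c)$, which is nonnegative, is the {\em duality gap}.

Ramachandran and R\"uschendorf \cite{RR1995} proved that the gap vanishes if $\mu$ or $\nu$ is perfect, and they asked in \cite{RR2000} about the remaining case. There is no gap if finitely additive couplings are admitted; see \cite[Theorem 3]{RFA}. For ordinary couplings, Rigo \cite{R} replaced perfectness with assumptions on the cost. One of his results \cite[Theorem 4]{R} is that $\alpha(H)=\beta(H)$ for a countable union of rectangles
\begin{gather*}
H=\cup_n(A_n\times B_n)
\end{gather*}
such that $\limsup_nA_n$ or $\limsup_nB_n$ is a null set. He left open whether any assumption on the rectangles is needed.

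Suppose that all we know about the rectangles is their size, say
\begin{gather}\label{size}
\mu(A_n)\le a_n\quad\text{and}\quad\nu(B_n)\le b_n\quad\text{for each }n,
\end{gather}
where $a_n,b_n\in(0,1]$. By the Borel-Cantelli lemma, Rigo's theorem applies if $\sum_na_n<\infty$ or $\sum_nb_n<\infty$, and his proof works as well if $\sum_na_n\wedge b_n<\infty$. We are not aware of any weaker condition on $(a_n,b_n)$ in the literature.

This note identifies the weakest possible one. For $a,b,s>0$, let
\begin{gather*}
h(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},\qquad\phi_s(a,b)=\min\Bigl\{a,\ b,\ \frac{h(a,b)}{s},\ e^sab\Bigr\},
\end{gather*}
and define
\begin{gather}\label{Phi}
\Phi=\liminf_{s\rightarrow\infty}\,\sum_n\phi_s(a_n,b_n)\in[0,\infty].
\end{gather}
We show that {\em condition \eqref{size} implies $\alpha(H)=\beta(H)$, on every pair of probability spaces, if and only if $\Phi=0$} (Theorem \ref{criterion}).

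The number $\Phi$ also measures how badly duality can fail. Under \eqref{size}, the gap is at most $\Phi$ (Theorem \ref{upper}). Suppose now that finitely many unrestricted rectangles may be added to $H$. Then the supremum of the gap is $1\wedge\Phi$ up to an absolute factor, and it is exactly $1\wedge\Phi$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ (Theorem \ref{gap}). For instance, if $a_n=a/n$ and $b_n=b/n$, this supremum is $1\wedge h(a,b)$. In terms of areas, one obtains
\begin{gather}\label{area}
\alpha(H)-\beta(H)\le(\log4)\,\limsup_n\,n\sqrt{\mu(A_n)\nu(B_n)}
\end{gather}
with the best constant (Corollary \ref{cor}). Thus, duality holds if the $n$-th rectangle has area $o(n^{-2})$, and it may fail if the area is $O(n^{-2})$.

In the examples, $\mathcal{X}$ and $\mathcal{Y}$ are separable metric spaces, $H$ is open, and no axiom beyond ZFC is used. In particular, some assumption on the rectangles is needed. Our main concern, however, is the position of the threshold.

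Some of the tools are borrowed. The upper bound adapts the random deletion argument behind the inequality of Hansel \cite{HAN} and Katona and Szemer\'edi \cite{KS} on covering a complete graph by bipartite graphs. We combine it with a version of the block approximation of couplings \cite{CDPS}. The exact lower bound rests on the use of antichains as completely separating systems, as in Spencer \cite{SPE}. The non-perfect marginals come from Sierpi\'nski's argument on well-orderings and Fubini's theorem, applied to a non-null set of least cardinality as in Grzegorek \cite{GRZ}.

\section{Preliminaries}

A {\em tile} is a pair $(a,b)$ of positive numbers, possibly greater than $1$. For a countable family $\mathcal{T}$ of tiles $(a_n,b_n)$, with repetitions allowed, $\Phi(\mathcal{T})$ is defined by \eqref{Phi} and $t\mathcal{T}$ is the family of the tiles $(ta_n,tb_n)$. We say that $\mathcal{T}$ is {\em bounded} if $\sup_n(a_n+b_n)<\infty$.

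The function $h$ is symmetric, increasing in each variable and homogeneous of degree $1$, and $h(a,b)\ge a\wedge b$. Hence, $\Phi$ increases with the tiles and
\begin{gather}\label{scale}
t\,\Phi(\mathcal{T})\le\Phi(t\mathcal{T})\le t^2\,\Phi(\mathcal{T})\quad\text{for }t\ge1.
\end{gather}
Moreover, $\phi_s(a,b)\le a\wedge b$ and $\phi_s(a,b)\rightarrow0$ as $s\rightarrow\infty$. By dominated convergence,
\begin{gather}\label{negl}
\Phi\text{ is not affected by adding or deleting tiles such that }\textstyle\sum a\wedge b<\infty.
\end{gather}

We need four lemmas. The first replaces a coupling by a measure with bounded density, at the price of losing some mass.

\begin{lemma}\label{smooth}
Let $I$ be finite and $c=\max_{n\in I}\gamma_n1_{A_n\times B_n}$, with $c=0$ if $I=\emptyset$. Suppose $0\le\gamma_n\le1$, $\mu(A_n)\le a_n$ and $\nu(B_n)\le b_n$, where $a_n,b_n>0$. Fix $P\in\Gamma(\mu,\nu)$, an integer $J\ge1$ and $s>\log J$. Then, there is a measure $Q$ on $\mathcal{H}$, whose marginals are $\le\mu$ and $\le\nu$, such that
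\begin{gather*}
Q\le e^s\,\mu\times\nu,\qquad Q(c)\le P(c)+1/J,
\\1-Q(\mathcal{X}\times\mathcal{Y})\le\frac1J+\frac{\log(J+1)+\sum_{n\in I}h(a_n,b_n)}{s-\log J}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Omega=\{0,\ldots,J\}\times\{0,1\}^I$, with points $\omega=(j,(\eta_n))$. Let $\pi$ be the probability on $\Omega$ under which the coordinates are independent, $j$ is uniform, and $\eta_n=1$ with probability $p_n=a_n/(a_n+b_n)$. Define
\begin{gather*}
X_\omega=\mathcal{X}\setminus\bigcup\{A_n:\gamma_n>j/J,\ \eta_n=0\},\quad Y_\omega=\mathcal{Y}\setminus\bigcup\{B_n:\gamma_n>j/J,\ \eta_n=1\}.
\end{gather*}
One side of each rectangle with $\gamma_n>j/J$ has been deleted, so that $c\le j/J$ on $X_\omega\times Y_\omega$.

Given $(x,y)$, let $\Omega(x,y)$ be the set of those $\omega$ such that $j=\lceil Jc(x,y)\rceil$ and $(x,y)\in X_\omega\times Y_\omega$. For this $j$, the second requirement involves only the $n$ with $\gamma_n>j/J$. It asks that $\eta_n=1$ if $x\in A_n$ and that $\eta_n=0$ if $y\in B_n$. There is no conflict, since $\gamma_n>c(x,y)$ implies $(x,y)\notin A_n\times B_n$. Therefore, $\pi(\Omega(x,y))\ge e^{-\Lambda(x,y)}$, where
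\begin{gather*}
\Lambda(x,y)=\log(J+1)+\sum_{n\in I}\Bigl\{1_{A_n}(x)\log\frac1{p_n}+1_{B_n}(y)\log\frac1{1-p_n}\Bigr\}.
\end{gather*}
Let $F=\{\Lambda\le s-\log J\}$. By Markov's inequality,
\begin{gather}\label{markov}
1-P(F)\le\frac{\log(J+1)+\sum_{n\in I}h(a_n,b_n)}{s-\log J}.
\end{gather}

Next, let $P_\omega$ be the measure whose density with respect to $P$ is
\begin{gather*}
1_F(x,y)\,1_{\Omega(x,y)}(\omega)\,/\,\pi(\Omega(x,y)).
\end{gather*}
Then, $\sum_\omega\pi(\omega)P_\omega=P(\cdot\cap F)$ and $P_\omega\le(e^s/J)P$. Denote by $m_\omega$ the total mass of $P_\omega$ and by $\mu_\omega$, $\nu_\omega$ its marginals, and define
\begin{gather*}
Q=\sum_{\omega:\,m_\omega\ge1/J}\pi(\omega)\,\frac{\mu_\omega\times\nu_\omega}{m_\omega}.
\end{gather*}
The marginals of $Q$ are $\le\mu$ and $\le\nu$. Its total mass is at least $P(F)-1/J$, so that \eqref{markov} gives the last assertion. If $m_\omega\ge1/J$, then $\mu_\omega/m_\omega\le e^s\mu$. Hence,
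\begin{gather*}
Q\le e^s\,\mu\times\sum_\omega\pi(\omega)\nu_\omega\le e^s\,\mu\times\nu.
\end{gather*}
Finally, $\mu_\omega\times\nu_\omega$ is concentrated on $X_\omega\times Y_\omega$, while $c>(j-1)/J$ holds $P_\omega$-a.e. It follows that
\begin{gather*}
(\mu_\omega\times\nu_\omega)(c)/m_\omega\le m_\omega\,j/J\le P_\omega(c+1/J).
\end{gather*}
Averaging over $\omega$ yields $Q(c)\le P(c)+1/J$.
\end{proof}

The second lemma supplies the marginals for all our examples. Let $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and let $\sigma:\mathbb{T}^3\rightarrow\mathbb{T}^2$ be the projection on the first two coordinates. A subset of $\mathbb{T}^k$ is {\em thick} if its outer Lebesgue measure is $1$. In that case, outer Lebesgue measure is a probability on its relative Borel sets.

\begin{lemma}\label{thick}
There are thick sets $\mathcal{X}_0,\mathcal{Y}_0\subset\mathbb{T}^3$, with induced probabilities $\mu_0$ and $\nu_0$, such that $D=\{(x,y)\in\mathcal{X}_0\times\mathcal{Y}_0:\sigma(x)=\sigma(y)\}$ has the following properties:
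\begin{itemize}
\item[(i)] $P(D)=0$ for each Borel measure $P$ on $\mathcal{X}_0\times\mathcal{Y}_0$ with first marginal $\le\mu_0$;
\item[(ii)] $\mu_0(f)+\nu_0(g)\le0$ if $f$, $g$ are integrable and $f(x)+g(y)\le0$ on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa$ be the least cardinality of a non-null subset of $\mathbb{T}$. By the zero-one law, the union of the rational translates of such a subset is a thick set $W=\{w_\xi:\xi<\kappa\}$. Each initial segment $\{w_\zeta:\zeta\le\xi\}$ is null.

Take a Borel set $N\subset\mathbb{T}^2$ such that all the sections $N_z$ are null and every null set is contained in some $N_z$. (Start from a universal $G_\delta$ set \cite[Section 22.A]{KEC} and delete its non-null sections.) Choose $\psi:W\rightarrow\mathbb{T}$ satisfying
\begin{gather}\label{segments}
w_\zeta\in N_{\psi(w_\xi)}\quad\text{whenever }\zeta\le\xi.
\end{gather}
Take also $\chi:\mathbb{T}\rightarrow\mathbb{T}$ with thick graph. Such a function is obtained by transfinite induction, since there are continuum many compact sets of positive measure in $\mathbb{T}^2$ and the projection of each has the power of the continuum. Define
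\begin{gather*}
\mathcal{X}_0=\{(w,t,\chi(t)):w\in W,\,t\in\mathbb{T}\},\quad\mathcal{Y}_0=\{(w,t,\chi(t)+\psi(w)):w\in W,\,t\in\mathbb{T}\}.
\end{gather*}
Both sets have a thick section at every $w\in W$. Hence, they are thick by Fubini's theorem.

To prove (i), note that $y_3-x_3=\psi(x_1)$ on $D$. The set
\begin{gather*}
F=\bigl\{\bigl((x,y),(x',y')\bigr)\in D\times D:\ x_1'\in N_{y_3-x_3}\bigr\}
\end{gather*}
is measurable, and its section at each $(x,y)$ is $P$-null. Thus, $(P\times P)(F)=0$. By \eqref{segments}, $D\times D$ is the union of $F$ and its reflection, so that $P(D)^2=0$.

To prove (ii), extend $f$ and $g$ to integrable Borel functions on $\mathbb{T}^3$. For $w\in W$, the inequality
\begin{gather*}
f(w,t,z)+g(w,t,z+\psi(w))\le0
\end{gather*}
holds on the graph of $\chi$, and hence for almost all $(t,z)\in\mathbb{T}^2$. By translation invariance,
\begin{gather*}
\iint f(w,t,z)\,dt\,dz+\iint g(w,t,z)\,dt\,dz\le0
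\end{gather*}
for every $w\in W$ at which both sections are integrable. Since $W$ is thick, this holds for almost all $w\in\mathbb{T}$. It remains to integrate with respect to $w$.
\end{proof}

The other two lemmas are about covering. Let $\lambda$ be a nonatomic probability on a standard Borel space $S$. Say that the tiles $(a_n,b_n)$ {\em cover} $E\subset S\times S$ if there are Borel sets $U_n,V_n$, possibly empty, such that
\begin{gather*}
U_n\cap V_n=\emptyset,\quad\lambda(U_n)\le a_n,\quad\lambda(V_n)\le b_n,\quad E\subset\cup_n(U_n\times V_n).
\end{gather*}
A family $\mathcal{T}$ is {\em separating} if, for some $(S,\lambda)$ and some finite Borel partition of $S$, it covers the set of the pairs $(x,y)$ such that $x\ne y$ and $x,y$ lie in the same cell. By the isomorphism theorem \cite[Theorem 17.41]{KEC}, the choice of $(S,\lambda)$ is immaterial.

Three elementary remarks will be used.

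First, $\mathcal{T}$ is separating if $a_n\wedge b_n\not\rightarrow0$. Indeed, the complement of the diagonal in $[0,1]^2$ is a countable union of rectangles with sides as small as we please.

Second, let $\mathcal{T}$ be bounded with $a_n\wedge b_n\rightarrow0$, and fix $\rho\in(0,1)$ and an integer $M\ge1$. Round each $a_n$ and $b_n$ down to an integer power of $\rho$. Each value $(\rho^u,\rho^v)$ then occurs finitely often. Delete fewer than $M$ tiles of each value, so as to make its multiplicity divisible by $M$. Since $u$ and $v$ are bounded below, $\sum_{u,v}\rho^{u\vee v}<\infty$ and \eqref{negl} applies. By \eqref{scale}, what is left consists of
\begin{gather}\label{copies}
M\text{ disjoint copies of a family }\mathcal{T}_0\text{ such that }\Phi(\mathcal{T}_0)\ge\rho^2\,\Phi(\mathcal{T})/M.
\end{gather}

The third remark is the usual argument for Kraft's inequality. Below, a power of $2$ may have any integer exponent.
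\begin{itemize}
\item[(K)] Let $z$ be a power of $2$ and $N\ge0$ an integer. If finitely many powers of $2$, each $\le z$, have sum $\ge Nz$, then some of them have sum exactly $Nz$, and these are the lengths of a partition of $[0,Nz)$ into dyadic intervals.
\end{itemize}
To see this, lay down the intervals from left to right in order of decreasing length. In the same way, $N$ cylinders of measure $z$ in $\{0,1\}^{\mathbb{N}}$ can be partitioned into cylinders with the selected measures.

\begin{lemma}\label{general}
If $\mathcal{T}$ is bounded and $\Phi(\mathcal{T})>2000$, then $\mathcal{T}$ is separating.
\end{lemma}

\begin{proof}
We may assume $a_n\wedge b_n\rightarrow0$ and, after deleting finitely many tiles, $a_nb_n<1$ for all $n$. If $b>1$ and $ab<1$, then
\begin{gather*}
h(a,b)\le h(a,1/a)\le2a\log(1+1/a)+a\le2h(a,1),
\end{gather*}
so that $\phi_s(a,b)\le2\phi_s(a,1)$. Hence, truncating all sides at $1$ reduces $\Phi$ by a factor of at most $2$. After this truncation, apply \eqref{copies} with $\rho=1/2$ and $M=3$. We obtain three copies of a family $\mathcal{T}_0$ with $\Phi(\mathcal{T}_0)>2000/24>76$.

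Write the sides of a tile of $\mathcal{T}_0$ as $2^{-v}\le2^{-u}$, where $0\le u\le v$ and $v\ge1$. Its {\em width} is $2^{-v}$, its {\em area} is $2^{-u-v}$, and its {\em height} $L$ is the largest power of $2$ not exceeding $(v-u)\vee1$. Then, $L\le v$ and
\begin{gather*}
h(2^{-v},2^{-u})\le2^{-v}\bigl\{1+(v-u+1)\log2\bigr\}\le3L\,2^{-v}.
\end{gather*}

Divide $\mathcal{T}_0$ into two classes, according to whether $a\le b$ or $a>b$. Fix a power of $2$, say $s_0\ge8$, such that $\sum_{\mathcal{T}_0}\phi_{s/3}>76$ for all $s\ge s_0$. Call $s_0,2s_0,4s_0,\ldots$ the {\em scales}. At each scale $s$, one of the two classes satisfies one of the conditions
\begin{gather*}
\text{(a)}\ \sum_{u\le s,\ v\ge2s}2^{-v}>1,\qquad\text{(b)}\ \sum_{u\le s,\ v<2s}L\,2^{-v}>4s,\qquad\text{(c)}\ \sum_{u>s}2^{-u-v}>2^{-s/2},
\end{gather*}
where the sums are over the tiles of that class. Otherwise, since $e^{s/3}\le2^{s/2}$, each class would contribute at most $1+36+1$ to $\sum\phi_{s/3}$. Assign to each scale one such class and condition.

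Let $S=\{0,1\}^{\mathbb{N}}$ with the uniform product measure $\lambda$. Denote by $E(t,t']$ the set of pairs $(x,y)$ which differ for the first time at an index in $(t,t']$. It suffices to cover $E(s,2s]$ for every scale $s$, for we can then partition $S$ according to the first $s_0$ digits. We devote one copy of $\mathcal{T}_0$ to each of (a), (b), (c), so that the six combinations of class and condition use different tiles. As the sets $E(t,t']$ are symmetric, we only treat the class $a\le b$. In each case below, $s$ runs through the scales assigned to that case.

\vspace{0.2cm}

{\em Case} (a). Suppose a tile is given a cylinder $U$ of length $v$, namely, a set obtained by prescribing the first $v$ digits. Let $V=U'\setminus U$, where $U'$ is the cylinder of length $u$ containing $U$. Then, $U\times V$ contains $E(s,2s]\cap(U\times S)$ for {\em every} $s$ such that $u\le s$ and $v\ge2s$. It is therefore enough to give cylinders to the tiles, once and for all, so that at each scale the cylinders of some tiles counted in (a) form a finite partition of $S$.

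We proceed by induction, starting with the partition $\{S\}$, whose only cell has length $0$ and belongs to no tile. At the next scale $s$, keep the cylinders of length $\ge2s$ and let $F$ be the union of the others. The previously used tiles with $v\ge2s$ are exactly those whose cylinders have been kept. They satisfy $u\le s$ and have total width $1-\lambda(F)$. By (a), some finite set of unused tiles, with $u\le s$ and $v\ge2s$, has total width greater than $\lambda(F)$. Since $F$ is a union of cylinders of length $2s$, remark (K) allows us to partition $F$ into cylinders given to some of these tiles.

\vspace{0.2cm}

For the remaining cases, define a {\em row} to be a finite set of tiles of total width $1$. Let $t\ge0$ and $k\ge1$ be integers and let $Z\subset S$ be a Borel set depending only on the digits after the $(t+k)$-th. We claim that a row covers $E(t,t+k]\cap(S\times Z)$ provided each of its tiles satisfies
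\begin{gather}\label{row}
v\ge k\quad\text{and}\quad\lambda(Z)\,\max\bigl\{2^{-v}(2^k-1),\,2^{-t}\bigr\}\le2^{-u}.
\end{gather}
To prove this, read the digits in the order $t+1,\ldots,t+k,\,1,\ldots,t,\,t+k+1,\ldots$ By (K), $S$ can be partitioned into sets $U$, one for each tile, where $U$ prescribes the first $v$ digits in this order. Put $r=(v-k)\wedge t$. Let $V$ consist of those $y\in Z$ such that $y_1,\ldots,y_r$ are as prescribed by $U$ while the block $(y_{t+1},\ldots,y_{t+k})$ is not. Then, $U\cap V=\emptyset$ and
\begin{gather*}
\lambda(V)=\lambda(Z)\,2^{-r}(1-2^{-k})\le2^{-u}.
\end{gather*}
Since $U\times V$ contains $E(t,t+k]\cap(U\times Z)$, the claim follows.

\vspace{0.2cm}

{\em Case} (b). Note that $2^L-1\le2^{v-u}$. Hence, by \eqref{row} with $Z=S$ and $k=L$, a row of tiles with common height $L$ and with $u\le s$ covers $E(t,t+L]$, for any chosen $t\ge s$.

We show by induction that $E(s,2s]$ can be covered by unused tiles such that $\sum L2^{-v}=s$. The earlier scales add up to less than $s$. Thus, some finite set of unused tiles counted in (b) satisfies $\sum L2^{-v}>3s$. Their heights belong to $\{1,2,4,\ldots,s\}$. For each height, use (K) to form rows until the remaining width is less than $1$. The tiles left over satisfy $\sum L2^{-v}<2s$, so that the heights of the rows add up to more than $s$. By (K), some of these heights add up to exactly $s$. Cut $(s,2s]$ into intervals having these lengths, and use one row for each interval.

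\vspace{0.2cm}

{\em Case} (c). A tile with $u>s$ has area less than $2^{-s/2}$. Hence, there is a finite set $F_s$ of such tiles whose total area lies between $2^{-s/2}$ and $2\cdot2^{-s/2}$. Remove from $F_s$ the tiles belonging to $F_{s'}$ for some $s'>s$. The resulting sets are pairwise disjoint, and the one at scale $s$ has area at least
\begin{gather*}
2^{-s/2}-2\sum_{i\ge s}2^{-i}=2^{-s/2}-4\cdot2^{-s}\ge(s+1)\,2^{-s}.
\end{gather*}
For each $u>s$, group the tiles of this set with that value of $u$ into rows, leaving an area less than $2^{-u}$. The total area left over is at most $2^{-s}$, and a row has area $2^{-u}$. Thus, the numbers $2^{s-u}$, one for each row, add up to at least $s$. By (K), there are $s$ disjoint groups of rows with $\sum2^{s-u}=1$ in each group.

Assign one group to each $t=s,\ldots,2s-1$. Partition $S$ into sets $Z$, one for each row of the group, which depend only on the digits after the $(t+1)$-th and satisfy $\lambda(Z)=2^{s-u}$. Since $v>s$ and $t\ge s$, condition \eqref{row} holds with $k=1$. Therefore, the group covers $E(t,t+1]$, and the proof is complete.
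\end{proof}

For tiles of bounded eccentricity, $2000$ can be replaced by $1$.

\begin{lemma}\label{exact}
If $\mathcal{T}$ is bounded, $a_n/b_n$ is bounded away from $0$ and $\infty$, and $\Phi(\mathcal{T})>1$, then $\mathcal{T}$ is separating.
\end{lemma}

\begin{proof}
We may assume $a_n\wedge b_n\rightarrow0$, and then $a_n+b_n\rightarrow0$. Apply \eqref{copies} with $\rho$ rational and $\rho^2(1-1/M)\,\Phi(\mathcal{T})>1$. Keep one copy of $\mathcal{T}_0$ as a {\em reserve} and let $\mathcal{T}_1$ be the union of the others. Then,
\begin{gather}\label{slack}
\Phi(\mathcal{T}_1)>(1-\epsilon)^{-4}\quad\text{for some }\epsilon\in(0,1).
\end{gather}
Write each tile as $(a,b)=(pr,(1-p)r)$, so that $h(a,b)=r\,h(p,1-p)$. After deleting finitely many tiles from $\mathcal{T}_0$, we have $r\le\epsilon$. Further, $p$ takes finitely many values, all rational. By Stirling's formula, there is an integer $m\ge2$ such that, for each of them, $pm$ is an integer and
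\begin{gather*}
\log\binom{m}{pm}\ge(1-\epsilon)\,m\,h(p,1-p).
\end{gather*}

We construct finite sets $\Sigma_1,\Sigma_2,\ldots$, each with at least two points, and we let $S=\prod_j\Sigma_j$ with the uniform product measure $\lambda$. Denote by $E_j$ the set of pairs which differ for the first time at index $j$. Suppose $\Sigma_1,\ldots,\Sigma_{j-1}$ have been chosen. Call the points of $\Sigma_1\times\cdots\times\Sigma_{j-1}$ {\em prefixes}, and let $1/\ell_j$ be their number (with $\ell_1=1$). A tile is {\em large} at step $j$ if $\epsilon r\ge\ell_j$. Step $j$ is {\em regular} if, for some $p$, the unused large tiles of $\mathcal{T}_1$ with this value of $p$ satisfy $\sum r\ge m(1-\epsilon)^{-2}$. Otherwise, it is {\em exceptional}.

At a regular step, fix such a $p$ and let $\Sigma_j$ be the collection of the subsets of $\{1,\ldots,m\}$ with $pm$ elements. Since $r\le\epsilon$, we can select $m$ disjoint groups of the above tiles, each satisfying
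\begin{gather*}
(1-\epsilon)^{-1}\le\sum r\le(1-\epsilon)^{-2}.
\end{gather*}
For a large tile, $\lfloor r/\ell_j\rfloor\ge(1-\epsilon)r/\ell_j$. Hence, within each group, all the prefixes can be distributed among the tiles so that each tile receives a set $C$ of at most $r/\ell_j$ prefixes. For a tile in the $i$-th group, define
\begin{gather*}
U=\{x:(x_1,\ldots,x_{j-1})\in C,\ i\in x_j\},\quad V=\{y:(y_1,\ldots,y_{j-1})\in C,\ i\notin y_j\}.
\end{gather*}
Then, $U\cap V=\emptyset$, $\lambda(U)\le pr$ and $\lambda(V)\le(1-p)r$. If $x_j\neq y_j$, there is $i\in x_j\setminus y_j$, because $x_j$ and $y_j$ have the same cardinality. Thus, the tiles used at this step cover $E_j$. They satisfy
\begin{gather}\label{spent}
\sum h(a,b)\le(1-\epsilon)^{-2}\,m\,h(p,1-p)\le(1-\epsilon)^{-3}\log\text{card}(\Sigma_j).
\end{gather}

At an exceptional step, we take $\Sigma_j$ with four points and use no tile of $\mathcal{T}_1$. This defines $S$. It remains to show that the reserve covers the sets $E_j$ for all sufficiently large exceptional $j$, for we can then partition $S$ according to finitely many coordinates.

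Let $j>1$ be exceptional. Using \eqref{spent} for the tiles already used, and the definition of an exceptional step for the others, we see that the large tiles of $\mathcal{T}_1$ satisfy
\begin{gather*}
\sum h(a,b)\le(1-\epsilon)^{-3}\log(1/\ell_j)+K,
\end{gather*}
where $K$ does not depend on $j$. For $s=(1-\epsilon)\log(1/\ell_j)$, their contribution to $\sum_{\mathcal{T}_1}\phi_s$ is at most $(1-\epsilon)^{-4}+K/s$. By \eqref{slack} and $\phi_s\le e^sab$, there is $\tau>0$ such that the non-large tiles of $\mathcal{T}_0$ satisfy
\begin{gather*}
\sum ab\ge\tau\,\ell_j^{1-\epsilon}
\end{gather*}
at each sufficiently late exceptional step.

Shrink each tile of the reserve to $(z,z)$, where $z=\epsilon(a\wedge b)/2$. Then, $z^2/(ab)$ is bounded away from $0$, and $z\le\ell_j/4$ if the tile was not large at step $j$. Since $\ell_j^{-\epsilon}\rightarrow\infty$, for each sufficiently large exceptional $j$ there is a finite set $F_j$ of reserve tiles such that
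\begin{gather*}
z\le\ell_j/4\ \text{ on }F_j\quad\text{and}\quad5\ell_j\le\sum_{F_j}z^2\le6\ell_j.
\end{gather*}
Each exceptional step divides $\ell_j$ by $4$. Hence, the sum of $\ell_{j'}$ over the exceptional $j'>j$ is at most $\ell_j/3$. Removing from $F_j$ the tiles of the later sets $F_{j'}$, we get pairwise disjoint sets with $\sum z^2\ge3\ell_j$. In the $j$-th set, round each $z$ down to the form $2^{-i}\ell_j/4$ with $i\ge0$. After this, $\sum z^2\ge3\ell_j/4$.

Now, $E_j$ is the disjoint union of $12/\ell_j$ squares of side $\ell_j/4$, a square being a product of two Borel sets of equal measure. Their total area is $3\ell_j/4$. Since $\lambda$ is nonatomic, any square can be cut into four squares of half the side. Take the tiles in order of decreasing size and, after cutting the uncovered squares down to the current size, let each tile cover one of them. Comparing areas shows that all of $E_j$ gets covered.
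\end{proof}

\section{Duality for rectangles of prescribed size}

In this section, $\mathcal{T}$ is a sequence of tiles $(a_n,b_n)\in(0,1]^2$ and $\Phi=\Phi(\mathcal{T})$. We first bound the gap on arbitrary spaces and then test the bound on metric spaces.

\subsection{The upper bound}

The bound applies to more costs than indicators, and it is achieved by couplings with bounded density. Let
\begin{gather*}
\alpha_0(c)=\inf\bigl\{P(c):P\in\Gamma(\mu,\nu),\ P\le K\,\mu\times\nu\text{ for some constant }K\bigr\}.
\end{gather*}

\begin{theorem}\label{upper}
Let $c=\sup_n\gamma_n1_{A_n\times B_n}$, where $0\le\gamma_n\le1$ and the rectangles $A_n\times B_n$ satisfy \eqref{size}. Then,
\begin{gather*}
\alpha(c)\le\alpha_0(c)\le\beta(c)+\Phi.
\end{gather*}
\end{theorem}

\begin{proof}
Suppose $\Phi<\infty$. Fix an integer $J\ge1$ and $s>\log J$ such that $\Phi_s=\sum_n\phi_s(a_n,b_n)$ is finite. Partition the indices into sets $I_1$, $I_2$, $I_3$ on which $\phi_s(a_n,b_n)$ equals $h(a_n,b_n)/s$, $a_n\wedge b_n$ and $e^sa_nb_n$, respectively. Since $a\wedge b\le h(a,b)$, there is a finite $I\subset I_1$ such that $\sum_{n\in I_1\setminus I}a_n\wedge b_n\le1/J$.

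Let $c_I=\max_{n\in I}\gamma_n1_{A_n\times B_n}$. There is a finite measurable partition of $\mathcal{X}$ on whose cells $c_I(x,y)$ does not depend on $x$. Bounded measurable costs of this kind have no duality gap, by \cite[Theorem 3]{R}. Since $c_I\le c$, some $P\in\Gamma(\mu,\nu)$ satisfies $P(c_I)\le\beta(c)+1/J$.

Apply Lemma \ref{smooth} to $c_I$ and $P$. The resulting $Q$ satisfies $Q(A_n\times B_n)\le\min\{a_n,b_n,e^sa_nb_n\}$ for every $n$. Hence,
\begin{gather*}
Q(c)\le Q(c_I)+\sum_{n\notin I}Q(A_n\times B_n)\le\beta(c)+\frac3J+\sum_{n\in I_2\cup I_3}\phi_s(a_n,b_n).
\end{gather*}
Let $\mu'$, $\nu'$ be the marginals of $Q$ and $m=1-Q(\mathcal{X}\times\mathcal{Y})$. Then,
\begin{gather*}
Q+(\mu-\mu')\times(\nu-\nu')/m
\end{gather*}
is a coupling with bounded density, the second term being omitted if $m=0$. Since $c\le1$, the bound on $m$ in Lemma \ref{smooth} gives
\begin{gather*}
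\alpha_0(c)\le Q(c)+m\le\beta(c)+\frac4J+\frac{\log(J+1)+s\,\Phi_s}{s-\log J}.
\end{gather*}
Let $s\rightarrow\infty$ along a sequence such that $\Phi_s\rightarrow\Phi$, and then let $J\rightarrow\infty$.
\end{proof}

\subsection{Sharpness}

The next example turns a separating family into a duality gap.

\begin{example}\label{ex}
Fix $\delta\in(0,1]$. In the notation of Lemma \ref{thick}, let $\mathcal{X}$ be the disjoint topological union of $\mathcal{X}_0$ and $[0,1]$, and let $\mathcal{Y}$ be that of $\mathcal{Y}_0$ and $[0,1]$. These are separable metrizable spaces, and we give them their Borel $\sigma$-fields. Denoting by $\lambda_1$ the Lebesgue measure on $[0,1]$, define
\begin{gather*}
\mu=\delta\mu_0+(1-\delta)\lambda_1,\quad\nu=\delta\nu_0+(1-\delta)\lambda_1,\quad H=(\mathcal{X}_0\times\mathcal{Y})\setminus D.
\end{gather*}
The set $H$ is open. By Lemma \ref{thick}(i), $P(H)=\delta$ for each $P\in\Gamma(\mu,\nu)$. If $f(x)+g(y)\le1_H(x,y)$ everywhere, then $f(x)+g(y)\le0$ both on $D$ and on $[0,1]^2$. For integrable $f$ and $g$, Lemma \ref{thick}(ii) then yields $\mu(f)+\nu(g)\le0$. Therefore,
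\begin{gather*}
\alpha(H)=\delta\quad\text{and}\quad\beta(H)=0.
\end{gather*}

Suppose now that $\delta^{-1}\mathcal{T}$ is separating. Realize this on $S=\mathbb{T}^2$ with Lebesgue measure, by means of sets $U_n$, $V_n$ and a finite partition $\{S_i\}$. Let
\begin{gather*}
A_n=\mathcal{X}_0\cap\sigma^{-1}(U_n),\quad B_n=\mathcal{Y}_0\cap\sigma^{-1}(V_n),
\\R=\bigl(\mathcal{X}_0\times[0,1]\bigr)\cup\bigcup_{i\ne j}\bigl(\mathcal{X}_0\cap\sigma^{-1}(S_i)\bigr)\times\bigl(\mathcal{Y}_0\cap\sigma^{-1}(S_j)\bigr).
\end{gather*}
Then, condition \eqref{size} holds and $H=R\cup\bigcup_n(A_n\times B_n)$.
\end{example}

\begin{theorem}\label{criterion}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $\Phi=0$;
\item[(ii)] for all probability spaces, $\alpha(H)=\beta(H)$ whenever $H=\cup_n(A_n\times B_n)$ and \eqref{size} holds;
\item[(iii)] the same as {\rm(ii)}, but only for Borel probabilities on separable metric spaces and open $H$.
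\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, (i) implies (ii), and clearly (ii) implies (iii). Suppose $\Phi>0$. By \eqref{negl}, $\sum_nb_n=\infty$. Take $N$ such that $b_1+\ldots+b_N\ge1$ and let $\mathcal{T}'$ consist of the tiles with $n>N$. Since $\Phi(\mathcal{T}')=\Phi$, Lemma \ref{general} and \eqref{scale} imply that $t\mathcal{T}'$ is separating for large $t$. Conditioning $\lambda$ on a cell of positive measure, we see that $\delta^{-1}\mathcal{T}'$ is separating, with the trivial partition, for all small $\delta>0$.

Fix such a $\delta$ with $\delta\le\min_{n\le N}a_n$ and apply Example \ref{ex} to $\mathcal{T}'$. Then, $R=\mathcal{X}_0\times[0,1]$. Cut $[0,1]$ into intervals $B_1,\ldots,B_N$ of lengths at most $b_1,\ldots,b_N$, and let $A_n=\mathcal{X}_0$ for $n\le N$. Now, $H=\cup_n(A_n\times B_n)$ and \eqref{size} holds, but $\alpha(H)-\beta(H)=\delta$. Hence, (iii) fails.
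\end{proof}

We next turn to the size of the gap. Since $\Phi$ ignores any finite set of tiles, it is natural to leave finitely many rectangles unrestricted. Accordingly, let $G(\mathcal{T})$ be the supremum of $\alpha(H)-\beta(H)$ over all pairs of probability spaces and all sets
\begin{gather*}
H=R\cup\bigcup_n(A_n\times B_n),
\end{gather*}
where $R$ is a finite union of rectangles and \eqref{size} holds.

\begin{theorem}\label{gap}
For every $\mathcal{T}$,
\begin{gather*}
1\wedge(\Phi/2000)\le G(\mathcal{T})\le1\wedge\Phi.
\end{gather*}
If $a_n/b_n$ is bounded away from $0$ and $\infty$, then $G(\mathcal{T})=1\wedge\Phi$. Both assertions remain true if the supremum is restricted to Borel probabilities on separable metric spaces and open $H$.
\end{theorem}

\begin{proof}
Add to $\mathcal{T}$ one tile $(1,1)$ for each rectangle of $R$. This does not change $\Phi$, and the upper bound follows from Theorem \ref{upper} and $0\le\beta(H)\le\alpha(H)\le1$.

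If $0<\delta<1\wedge(\Phi/2000)$, then $\Phi(\delta^{-1}\mathcal{T})>2000$ by \eqref{scale}. Thus, $\delta^{-1}\mathcal{T}$ is separating by Lemma \ref{general}, and Example \ref{ex} gives $G(\mathcal{T})\ge\delta$. If $a_n/b_n$ is bounded away from $0$ and $\infty$, Lemma \ref{exact} leads to the same conclusion whenever $0<\delta<1\wedge\Phi$.
\end{proof}

No effort has been made to optimize the number $2000$, and we do not know an exact formula for $G(\mathcal{T})$ without the assumption on $a_n/b_n$.

\begin{corollary}\label{cor}
If $a_n=a/n$ and $b_n=b/n$, with $a,b\in(0,1]$, then $G(\mathcal{T})=1\wedge h(a,b)$. Moreover, inequality \eqref{area} holds for every countable union of rectangles, and $\log4$ cannot be replaced by a smaller constant.
\end{corollary}

\begin{proof}
Suppose $h(a_n,b_n)\le K/n$ for large $n$ and $a_nb_n=O(n^{-2})$. Using $\phi_s\le h/s$ for $n\le se^s$ and $\phi_s\le e^sab$ for $n>se^s$, one obtains
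\begin{gather}\label{split}
\sum_n\phi_s(a_n,b_n)\le K\,\frac{s+\log s}{s}+O(1/s),\quad\text{so that }\Phi\le K.
\end{gather}
For the tiles $(a/n,b/n)$, this gives $\Phi\le h(a,b)$. Conversely, if $s$ is large, then $\phi_s(a/n,b/n)=h(a,b)/(sn)$ for all $n\le e^s$. Hence, $\Phi=h(a,b)$ and Theorem \ref{gap} applies.

Next, let $\theta>\limsup_nn\sqrt{\mu(A_n)\nu(B_n)}$. Choose $a_n,b_n\in(0,1]$ satisfying \eqref{size} and $a_nb_n\le\theta^2/n^2$ for large $n$. The standard bound $h(p,1-p)\le(\log4)\sqrt{p(1-p)}$ for the binary entropy (see e.g. \cite{LIN}) gives $h(a,b)\le(\log4)\sqrt{ab}$ by homogeneity. Thus, $\Phi\le\theta\log4$ by \eqref{split}, and \eqref{area} follows from Theorem \ref{upper}.

Finally, take $a=b=\theta\le1/\log4$ in the first assertion. Then, $G(\mathcal{T})=\theta\log4$. Listing the rectangles of $R$ first only shifts the indices, so that the $\limsup$ in \eqref{area} is at most $\theta$ for the sets involved.
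\end{proof}

We end with some further consequences.

\begin{itemize}

\item If only one side of the rectangles is controlled, summability cannot be improved. Indeed, $\phi_s(a,1)\ge a/s$ for $s\ge1$. Hence, when $b_n=1$, one obtains $G(\mathcal{T})=0$ if $\sum_na_n<\infty$ and $G(\mathcal{T})=1$ otherwise.

\vspace{0.2cm}

\item A mild bound on the other side already moves the threshold. For $n\ge3$, let $b_n=n^{-1/2}$ and $a_n=\theta_n/(n\log n)$ with $\theta_n\in(0,1]$. If $\theta_n\rightarrow0$, then $h(a_n,b_n)\le h(a_n,1)=o(1/n)$. Splitting the sum at $n=e^{4s}$ gives $\Phi=0$, so that duality holds. If $\theta_n=1$ and $s$ is large, then $\phi_s(a_n,b_n)\ge a_n/2$ for $e^s\le n\le e^{2s}$. Thus, $\Phi\ge(\log2)/2$ and duality may fail.

\vspace{0.2cm}

\item The condition in \cite[Theorem 4]{R} also depends on the position of the rectangles, and it can be combined with ours. Let $H=\cup_n(A_n\times B_n)$ satisfy \eqref{size} and let $H'=H\cup\bigcup_n(A_n'\times B_n')$, where $\mu(\limsup_nA_n')=0$. Applying Theorem \ref{upper} to $H\cup\bigcup_{n\le k}(A_n'\times B_n')$ gives
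\begin{gather*}
\alpha(H')\le\beta(H')+\Phi+\mu\bigl(\cup_{n>k}A_n'\bigr)\quad\text{for each }k.
\end{gather*}
Therefore, $\alpha(H')-\beta(H')\le\Phi$.

\vspace{0.2cm}

\item The same threshold is meaningful on compact metric spaces, where $\alpha(H)=\beta(H)$ by \cite{RR1995}. For Borel probabilities on such spaces, condition \eqref{size} guarantees $\alpha_0(H)=\alpha(H)$ if and only if $\Phi=0$, and the estimates of Theorem \ref{gap} hold for the supremum of $\alpha_0(H)-\alpha(H)$. The upper bound is in Theorem \ref{upper}. For the lower bounds, repeat Example \ref{ex} with $\mathcal{X}_0=\mathcal{Y}_0=\mathbb{T}^2$ and $\sigma$ the identity. Then, $D$ is the diagonal, which is null for each coupling with a density, so that $\alpha_0(H)=\delta$ and $\alpha(H)=0$.

\end{itemize}

\end{document}
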